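\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Lap}{\tilde{\Delta}}

\title{A Note on the Dirichlet Energy Bound for Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node embeddings in a deep graph neural network tend to become hard to tell apart. Cai and Wang explained this over-smoothing by bounding the factor by which one layer can multiply the Dirichlet energy. Their proof uses three lemmas and an induction through the perceptron inside the layer. We show that two inequalities suffice when the perceptron is treated as a single function of a node's features. The shorter argument also proves more: it gives the optimal factor for every graph and every choice of weights. The spectral constant in the original statement needs a correction, as a graph on six nodes shows. Our bound implies the corrected statement, and it implies the original one for every layer for which that is true.
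\end{abstract}

\section{Introduction}

A Graph Convolutional Network (GCN) \citep{kipf} alternates between averaging features over neighbors and transforming them at each node. Repeated averaging erases differences between nodes, an effect that \citet{li} identified and that is called over-smoothing. \citet{oono} proved that it occurs in ReLU networks whose weights are small enough. \citet{cai} obtained a version for the Dirichlet energy, which also covers Leaky ReLU. Their main theorem bounds the energy after a layer by the energy before it, times a constant from the weights and a constant from the graph.

This bound has since been used to design deep architectures \citep{zhou}. A recent account of its proof is \citet[Proposition 3.1]{roth26}, which, like the original, estimates the operations in a layer separately. \citet{roth24} simplifies the theory by means of power iteration, but that argument describes the limit of a linear network and does not give the inequality for a nonlinear layer.

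This note gives a simpler proof of the theorem of Cai and Wang. It makes two contributions.
\begin{itemize}
\item We prove the theorem by two inequalities, whatever the depth of the perceptron. There is no separate energy estimate for the weights or for the activation, and no passage from scalar to vector signals. Section~\ref{sec:diff} says which steps disappear and which ideas are borrowed.
\item We show that this proof finds the best possible factor for each layer. The factor can be arbitrarily smaller than the one obtained from the three lemmas.
\end{itemize}

One point about the statement must be made first. Cai and Wang define their graph constant by the smallest non-zero eigenvalue of the Laplacian. With that definition the theorem is false on some graphs (Section~\ref{sec:ex}), because the largest eigenvalue also matters. We use the constant that accounts for both. It appears in \citet{oono}, and \citet{roth24} quotes the bound in this form. Nothing true is lost by the change; see Proposition~\ref{prop:sharp}.

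\section{Notation}

Let $G$ be an undirected graph on $N$ nodes with no loops and at least one edge. It need not be connected. Its adjacency matrix is $A=(w_{ij})$ with $w_{ij}=w_{ji}\ge 0$, its degrees are $d_i=\sum_j w_{ij}$, and $D=\operatorname{diag}(d_i)$. Put $\tilde D=D+I$, $u_i=\sqrt{1+d_i}$, and
\[
P=\tilde D^{-1/2}(A+I)\tilde D^{-1/2},\qquad
\Lap=I-P=\tilde D^{-1/2}(D-A)\tilde D^{-1/2}.
\]
We write $\|\cdot\|$ for the Euclidean norm of a vector and for the largest singular value of a matrix.

The activation $\sigma(r)=\max(r,ar)$, with $0\le a\le 1$, acts entrywise. It is ReLU for $a=0$ and Leaky ReLU for $0<a<1$. Layer $l$ has weight matrices $W_{l1},\dots,W_{lH_l}$ of any compatible sizes, and its perceptron is the function of a row vector
\[
g_l(y)=\sigma(\cdots\sigma(\sigma(y)W_{l1})W_{l2}\cdots W_{lH_l}).
\]
The output $\mathbf f_l(X)$ of the layer is obtained by applying $g_l$ to every row of $PX$. The embeddings are $X^{(l)}=\mathbf f_l(X^{(l-1)})$. Finally, $K_l$ is the least Lipschitz constant of $g_l$, and
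\[
s_l=\prod_{h=1}^{H_l}\|W_{lh}\|^2,\qquad
\bar\lambda=\max\{(1-t)^2 : t \text{ is a non-zero eigenvalue of } \Lap\}.
\]

\section{Main Result}

The idea is to compose first and to measure energy afterwards. The two ends of an edge apply the same function $g_l$, so the energy is never needed inside the perceptron.

\begin{definition}
The Dirichlet energy of a matrix $X$ with rows $x_1,\dots,x_N$ is
\begin{equation}\label{eq:energy}
E(X)=\tr(X^T\Lap X)=\frac12\sum_{i,j}w_{ij}\Big\|\frac{x_i}{u_i}-\frac{x_j}{u_j}\Big\|^2 .
\end{equation}
\end{definition}
The two expressions agree, as one sees by expanding the squares. In particular, the eigenvalues of $\Lap$ are non-negative.

\begin{theorem}\label{thm:main}
For every layer $l$ and every input $X$,
\[
E(\mathbf f_l(X))\le K_l^2\,\bar\lambda\,E(X)\le s_l\,\bar\lambda\,E(X).
\]
\end{theorem}

\begin{proof}
The maps $\sigma$ and $y\mapsto yW$ commute with multiplication by positive scalars and have Lipschitz constants $1$ and $\|W\|$. So their composition $g_l$ commutes with positive scalars, and $K_l^2\le s_l$. If $y_1,\dots,y_N$ are the rows of $PX$, then
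\[
E(\mathbf f_l(X))
=\frac12\sum_{i,j}w_{ij}\Big\|g_l\Big(\frac{y_i}{u_i}\Big)-g_l\Big(\frac{y_j}{u_j}\Big)\Big\|^2
\le K_l^2\,E(PX)
\le K_l^2\,\bar\lambda\,E(X).
\]
The last step holds because the symmetric matrix $\bar\lambda\Lap-P\Lap P$ is positive semidefinite: since $P=I-\Lap$, its eigenvalues are $t\,(\bar\lambda-(1-t)^2)\ge0$, where $t$ runs over those of $\Lap$.
\end{proof}

\emph{Remark:} The first inequality of the theorem holds for any Lipschitz function $g_l$ that commutes with positive scalars. This includes the usual layer $\sigma(PXW)$, maxima over channels, and skip connections inside the perceptron.

\emph{Remark:} On a regular graph the $u_i$ are equal and can be taken outside the sum, so $g_l$ need not commute with scalars. The theorem then holds for every $1$-Lipschitz activation. This recovers the extension to Tanh and Sigmoid noted by Cai and Wang.

Applying the theorem to successive layers gives over-smoothing.

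\begin{corollary}\label{cor}
If $s_l\le s$ for all $l$, then $E(X^{(l)})\le(s\bar\lambda)^lE(X^{(0)})$. Hence the energy tends to zero exponentially when $s\bar\lambda<1$.
\end{corollary}

The proof of the main theorem and its corollary is now complete. The next statement shows that the short argument wastes nothing.

\begin{proposition}\label{prop:sharp}
For every graph and every layer as in Section 2, there is an input $X$ with $E(X)>0$ and $E(\mathbf f_l(X))=K_l^2\,\bar\lambda\,E(X)$.
\end{proposition}

The proof is in Appendix~\ref{app}. Consequently, if a layer satisfies $E(\mathbf f_l(X))\le c\,E(X)$ for all $X$, then $c\ge K_l^2\bar\lambda$, and that inequality follows from Theorem~\ref{thm:main}. This applies in particular to the constant printed in \citet{cai}, whenever it is valid.

\section{Key Differences}\label{sec:diff}

\citet[Lemmas 3.1--3.3]{cai} estimate $E(PX)$, $E(XW)$ and $E(\sigma(X))$ by three separate arguments. The first and third are carried out for scalar signals and then extended to vector signals. Their Theorem 3.4 follows by removing the operations of the layer one at a time, which takes $2H_l+2$ applications of the lemmas.

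In our proof a single Lipschitz estimate replaces the weight lemma, the activation lemma and the induction on energies. All that remains of the induction is a fact about composing functions, in which the graph plays no part. The number of channels never enters, and the signal is never expanded in a basis. The change also affects the result. Estimating the energy after each operation charges the worst case of every weight matrix and so leads to $s_l$. Estimating it once leads to the optimal $K_l^2$.

The ingredients are not new. Moving the degree factor through a function that commutes with positive scalars is the idea of Cai and Wang's Lemma 3.3, where it is applied to $\sigma$ alone. Our last step is their Lemma 3.1, with the constant corrected, proved as a matrix inequality. That contractions decrease Dirichlet forms goes back to \citet{bd}, and \citet{arroyo} use Lipschitz constants to bound the unnormalized energy in graph networks. What we add is the observation that the argument for $\sigma$ applies to the entire perceptron, which makes the other steps unnecessary and the bound exact.

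\section{Examples}\label{sec:ex}

Two small computations illustrate the constants in Theorem~\ref{thm:main}.

\begin{itemize}
\item \emph{The graph constant.} Let $\lambda$ and $\lambda_{\max}$ be the smallest non-zero and the largest eigenvalue of $\Lap$. Cai and Wang write $(1-\lambda)^2$ where we have $\bar\lambda$. The two are equal when $\lambda+\lambda_{\max}\le2$. On the complete bipartite graph with three nodes on each side, however, $P=(A+I)/4$ and the distinct eigenvalues of $\Lap$ are $0$, $3/4$ and $3/2$. Thus $(1-\lambda)^2=1/16$, while $\bar\lambda=1/4$.

A scalar signal equal to $p$ on one side and $q$ on the other has energy $\frac94(p-q)^2$, and $P$ multiplies $p-q$ by $-\frac12$. Start from $(p,q)=(1,0)$ and give every layer the single weight $W=3$. All values stay non-negative, so $\sigma$ does nothing, and each layer multiplies the energy by $9/4$. The energy therefore tends to infinity, although $s_l(1-\lambda)^2=9/16<1$. Both the theorem and its corollary need the correction.

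\item \emph{The weight constant.} Take ReLU, $H_l=2$, $W_{l1}=\operatorname{diag}(M,1/M)$ and $W_{l2}=W_{l1}^{-1}$, with $M\ge1$. Positive diagonal matrices commute with ReLU, so $g_l=\sigma$. Here $K_l^2=1$, whereas $s_l=M^4$ is as large as we like.
\end{itemize}

\section{Conclusion}

The energy bound for a GCN layer follows from one Lipschitz estimate along the edges and one inequality between eigenvalues, and the resulting factor $K_l^2\bar\lambda$ is optimal. Three matters lie outside this argument. 1) Optimality concerns a single layer, and a stack of layers may contract faster than the product of its factors. 2) On irregular graphs, biases and activations such as Tanh are not covered. 3) Like the original theorem, ours bounds the energy itself and says nothing about its ratio to the squared norm of the embedding.

\appendix
\section{Missing Proof}\label{app}

This appendix is not used in the proof of Theorem~\ref{thm:main} or of Corollary~\ref{cor}.

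\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Prescribing a weak sign for every scalar argument of $\sigma$ in $g_l$ covers the input space by finitely many closed polyhedral cones. On each of them $g_l(y)=yJ$ for some matrix $J$. The cones with non-empty interior already cover the space, because their union is closed and dense. Among these, choose a cone $C$ for which $\|J\|$ is largest. Any segment can be cut into finitely many pieces, each lying in one of these cones, so $K_l\le\|J\|$.

Let $z$ be an interior point of $C$, and let $b$ be a unit row vector with $\|bJ\|=\|J\|$. Let $v$ be a unit eigenvector of $\Lap$ whose eigenvalue $t>0$ satisfies $(1-t)^2=\bar\lambda$. The column $u=(u_1,\dots,u_N)^T$ satisfies $\Lap u=0$. For $\varepsilon>0$ put
\[
X=uz+\varepsilon\,vb,\qquad\text{so that}\qquad PX=uz+\varepsilon(1-t)\,vb .
\]
Each $u_iz$ is interior to $C$. For small $\varepsilon$ all rows of $PX$ therefore lie in $C$, and $\mathbf f_l(X)=PXJ$. Since $\Lap u=0$, we get $E(X)=\varepsilon^2t>0$ and
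\[
E(\mathbf f_l(X))=\varepsilon^2(1-t)^2\,t\,\|bJ\|^2=\|J\|^2\,\bar\lambda\,E(X)\ge K_l^2\,\bar\lambda\,E(X).
\]
Theorem~\ref{thm:main} gives the reverse inequality.
\end{proof}

\end{document}
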